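# Spatial regularity of Wiener chaos coefficients for elliptic PDEs with rough lognormal Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Dirichlet problem $-\nabla\cdot(a\nabla u)=f$ in a bounded Lipschitz domain of $\mathbb R^d$, $d\ge2$. The source $f$ is smooth, and $\log a$ is a Gaussian field with smooth mean and Matérn covariance of smoothness $0<\alpha<1$ and arbitrary variance. The field is represented by its Karhunen–Loève series or by a series with smooth terms. For $f\not\equiv0$, the solution does not have $1+\alpha$ derivatives in mean square.

We show that every coefficient $u_\nu$ of its Wiener–Itô decomposition, including the mean, is nevertheless infinitely differentiable in the interior, and that $\Delta u_\nu$ is square integrable when $\alpha>1/4$.

For smooth domains we compute the leading boundary singularity of $u_\nu$. It follows that $u_\nu\in H^s$ for all $s<3/2+2\alpha$, and that the endpoint is attained only if the normal derivative of $u_\nu$ vanishes identically. On such domains the threshold $1/4$ is sharp for every nonnegative, nonzero source.

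## 1 Introduction

Polynomial chaos methods represent the solution of a PDE with Gaussian inputs as a series $u=\sum_\nu u_\nu H_\nu$ of Hermite polynomials. Each coefficient $u_\nu$ is a function of the spatial variable, and its smoothness determines how well Finite Elements can approximate it. For lognormal diffusion, Hoang and Schwab [13, Theorem 5.4] gave conditions under which $\sum_\nu\|u_\nu\|_W^p<\infty$, where
$$W=\{v\in H^1_0(D):\Delta v\in L^2(D)\}.$$
Following [2], their conditions were weakened in [3], and higher order norms were treated in [10]. These results pass regularity from the realizations of $u$ to the coefficients, and they require $\log a$ to have at least locally Lipschitz paths. This excludes the exponential covariance and all other Matérn covariances of smoothness $\alpha<1$. For those, the pathwise theory gives $u_\nu\in H^{1+s}(D)$ for $s<\alpha$ on smooth domains [8].

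We ask whether the $u_\nu$ can belong to $W$ when $u$ does not, and how smooth they really are. Let $d\ge2$ and $0<\alpha<1$, and let the data satisfy Assumption 2.1 below, which covers a smooth source, a smooth mean and the Karhunen–Loève expansion. We prove the following for every $\nu$.

1. On every bounded Lipschitz domain, $u_\nu\in C^\infty(D)$ (Theorem 3.1).
2. On every such domain, $u_\nu\in W$ if $\alpha>1/4$ (Theorem 4.2).
3. On a smooth domain, the leading boundary singularity of $u_\nu$ is its normal derivative times an explicit nonzero multiple of $\operatorname{dist}(x,\partial D)^{1+2\alpha}$, with a logarithmic factor if $\alpha=1/2$ (Theorem 5.5). Unless that normal derivative vanishes identically, the exact Sobolev exponent of $u_\nu$ is $3/2+2\alpha$ (Corollary 5.6).

For the exponential covariance on a smooth domain, the coefficients thus have a full derivative more than the solution.

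Other gains from averaging are known. Weak errors can converge at twice the rate of strong errors [6, 7]. Averaged Green's functions in the whole space have been studied in [5, 9]. There, translation invariance settles local smoothness at once, and the difficulty lies at large scales. The effect of a Dirichlet boundary on the statistics of $u$ has been examined by small variance approximations, see e.g. [18]. We know of no earlier version of the three statements above.

Our tool is Price's formula [17] for differentiating a Gaussian expectation with respect to the covariance. Under a smooth deformation of $D$, the paths of a Matérn field do not vary differentiably, but its covariance does. This gives the first statement. For the other two we apply the formula to a continuous decomposition of the covariance into scales, a device familiar from renormalization theory [16]. Section 2 formulates the problem, and Sections 3, 4 and 5 prove the three statements in turn.

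We write $V=H^1_0(D)$, $\delta(x)=\operatorname{dist}(x,\partial D)$ and $e_\xi(x)=\exp(i\xi\cdot x)$. By $\mathcal F$ we denote the set of finitely supported multiindices, and by $\gamma_d$ the standard Gaussian measure on $\mathbb R^d$. We put $\|w\|_*=\|w\|_{C^{\alpha/2}(\bar D)}$, and $C(w)$ stands for any bound of the form $C\exp(C\|w\|_*)$. Real multilinear maps are extended to complex arguments. Constants may depend on the data, on $\nu$ and on orders of differentiation.

## 2 Problem Formulation

### 2.1 Model problem

Let $D\subset\mathbb R^d$, $d\ge 2$, be a bounded Lipschitz domain. We consider
$$-\nabla\cdot(a\nabla u)=f\ \text{ in }D,\qquad u|_{\partial D}=0,\qquad a=\exp(\psi_0+g),\qquad g=\sum_{j\ge1}y_j\psi_j. \tag{2.1}$$
The $y_j$ are independent standard Gaussians, and the series converges almost surely in $C(\bar D)$. This is the model of [13] with $a_*=0$, without the summability conditions imposed there. With the normalized tensor Hermite polynomials $H_\nu$, we set
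$$u_\nu=\mathbb E[uH_\nu(y)],\qquad\nu\in\mathcal F.$$

We assume that $\mathbb E\,g(x)g(x')=K(x-x')$ is the Matérn covariance
$$K(x)=\int_0^\infty k(x/\rho)\,m(\rho)\frac{d\rho}\rho,\qquad k(x)=e^{-|x|^2/2},\qquad m(\rho)=m_0\rho^{2\alpha}e^{-\kappa^2\rho^2/2}, \tag{2.2}$$
with $m_0,\kappa>0$ and $0<\alpha<1$. Equivalently, $K=\int e_\xi\hat K(\xi)\,d\xi$ with $\hat K(\xi)=c(\kappa^2+|\xi|^2)^{-\alpha-d/2}$. From (2.2) we obtain
$$K(0)-K(x)\sim A|x|^{2\alpha}\ \ (x\to0),\qquad A=-m_02^{-1-\alpha}\Gamma(-\alpha)>0, \tag{2.3}$$
and
$$|\nabla^nK(x)|\le C_n|x|^{\alpha-n},\qquad n\ge1. \tag{2.4}$$

The following assumption is in force throughout.

**Assumption 2.1** *The source $f$ is the restriction of a smooth function on $\mathbb R^d$. Each $\psi_j$, $j\ge0$, belongs to $C^{2,\beta}(\bar D)\cap C^\infty(D)$ for some $\beta>0$, and $|\nabla^n\psi_j|\le C_{j,n}\delta^{-n}$ for all $n$.*

No uniformity in $j$ is required. Functions that are smooth up to the boundary qualify, such as those in the trigonometric expansions of [4]. So do the terms of the Karhunen–Loève series, which converges uniformly almost surely [1].

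**Lemma 2.2** *The Karhunen–Loève eigenfunctions of $K$ on $D$ satisfy the conditions of Assumption 2.1.*

*Proof:* Let $\lambda\psi=K*(1_D\psi)$ with $\lambda>0$. Then $\psi$ is bounded. By (2.4) and $d\ge2$, $\nabla^2K$ is locally integrable, and its translates are Hölder continuous of order $\alpha/2$ in $L^1_{\rm loc}$. Hence $\psi\in C^{2,\alpha/2}(\bar D)$.

Suppose the derivative bounds hold up to order $n\ge2$. Given $x_1\in D$, put $r=\delta(x_1)$. Take a cutoff $\chi$ at scale $r$ which is supported in $B(x_1,r/2)$ and equals $1$ on $B(x_1,r/4)$. Near $x_1$,
$$\lambda\nabla^{n+1}\psi=\nabla^2K*\nabla^{n-1}(\chi\psi)+\nabla^{n+1}K*\big((1_D-\chi)\psi\big).$$
Both terms are continuous and $O(r^{-n-1})$. □

### 2.2 The solution map and the generating function

For real $w\in C(\bar D)$, let $U(w)\in V$ solve $-\nabla\cdot(e^w\nabla U)=f$, and put $G(w)=\nabla U(w)$. For $F\in L^2(D)^d$ define $P_wF=\nabla v$, where $v\in V$ solves
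$$\nabla\cdot\big(e^w(\nabla v-F)\big)=0.$$
Then $P_w$ is a projection onto $\nabla V$ of norm at most $e^{\|w\|_\infty}$. If $w$ is Lipschitz, then
$$\nabla\cdot P_wF=\nabla\cdot F+\nabla w\cdot(F-P_wF). \tag{2.5}$$
Fixing a smooth field $F_0$ with $-\nabla\cdot F_0=f$, we have $G(w)=P_w(e^{-w}F_0)$.

The map $U$ is smooth, and its derivatives satisfy $\|\mathrm D^nU(w)\|\le C_ne^{C_n\|w\|_\infty}$; compare [13, Theorem 3.1]. Differentiating the equation twice gives
$$\mathrm D^2G(w)[\phi_1,\phi_2]=-P_w(\phi_1\phi_2G)+P_w\big(\phi_1P_w(\phi_2G)\big)+P_w\big(\phi_2P_w(\phi_1G)\big). \tag{2.6}$$

Fix $J$ such that $\nu$ is supported in $\{1,\dots,J\}$. For $z\in\mathbb R^J$ let
$$h_z=\psi_0+\sum_{j=1}^Jz_j\psi_j,\qquad S(z)=\mathbb E\,U(h_z+g)=\mathbb E\big[u\,e^{z\cdot y-|z|^2/2}\big].$$
The generating function of the Hermite polynomials shows that
$$\partial_z^\nu S(0)=\sqrt{\nu!}\;u_\nu. \tag{2.7}$$
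All estimates below are uniform in $z\in[-1,1]^J$. We shall differentiate them by means of the next lemma.

**Lemma 2.3** *Let $R_r$, $0<r\le1$, be smooth functions on a fixed ball or cube, with values in Hilbert spaces. Suppose that $\|R_r\|_{C^0}=O(r^\lambda)$ and that $\|\nabla^nR_r\|_{C^0}=O(r^{-L})$ for all $n\ge2$, with $L$ independent of $n$. Then $\|R_r\|_{C^j}=O(r^{\lambda-\epsilon})$ for all $j$ and all $\epsilon>0$.*

*Proof:* Take $n$ large in the interpolation inequality
$$\|R\|_{C^j}\le C\|R\|_{C^0}^{1-j/n}\big(\|R\|_{C^0}+\|\nabla^nR\|_{C^0}\big)^{j/n}.\qquad\square$$

### 2.3 Differentiation with respect to the covariance

Let $\Pi_Nw=\sum_lw(x_l)\varphi_l$, where $x_l\in\bar D$ and $(\varphi_l)$ is a finite, continuous, nonnegative partition of unity on $\bar D$ with $\varphi_l$ supported in $B(x_l,1/N)$. Then $\|\Pi_N\|\le1$ on $C(\bar D)$, and $\Pi_Nw\to w$ uniformly.

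Let $g^t$ be centered Gaussian fields whose covariances $K^t(x,x')$ are $C^1$ in $t$ for fixed $x,x'$. Let $\Psi(t,w)$ be smooth and Banach space valued, with derivatives growing at most exponentially in $\|w\|_\infty$. Price's formula [17], applied to the vector $(g^t(x_l))_l$, states that
$$\frac d{dt}\mathbb E\,\Psi(t,\Pi_Ng^t)=\mathbb E\Big[\partial_t\Psi+\frac12\sum_{l,l'}\partial_tK^t(x_l,x_{l'})\,\mathrm D^2\Psi[\varphi_l,\varphi_{l'}]\Big], \tag{2.8}$$
where the derivatives of $\Psi$ are evaluated at $(t,\Pi_Ng^t)$.

For $\rho\ge0$, let $g_\rho$ be the centered Gaussian field whose covariance is the integral (2.2) restricted to $(\rho,\infty)$. Thus $g_0$ has the law of $g$.

**Lemma 2.4** *For $1\le q<\infty$ and $j\ge1$,*
$$\sup_{0\le\rho\le1}\mathbb E\,e^{q\|g_\rho\|_*}<\infty,\qquad \mathbb E\|\nabla^jg_\rho\|_\infty^q\le C\rho^{(\alpha/2-j)q}\quad(0<\rho\le1).$$

*Proof:* For $\rho=0$ the first bound follows from the theorems of Kolmogorov and Fernique. In law, $g$ is the sum of $g_\rho$ and an independent centered field, so Jensen's inequality gives the bound for all $\rho$.

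By (2.2), $\mathbb E|\nabla^jg_\rho(x)|^2\le C\rho^{2\alpha-2j}$. For a large ball $B$ and $q\ge2d/\alpha$, Morrey's inequality gives
$$\|v\|_{L^\infty(D)}\le C\rho^{-d/q}\big(\|v\|_{L^q(B)}+\rho\|\nabla v\|_{L^q(B)}\big).$$
Apply this to $v=\nabla^jg_\rho$ and take moments. Smaller $q$ follow from Hölder's inequality. □

Define
$$T_{\rho,w}F=\int e_{\xi/\rho}\,P_w(e_{-\xi/\rho}F)\,\gamma_d(d\xi),\qquad Q_\rho(w)=-\tfrac12G(w)+P_wT_{\rho,w}G(w),$$
and put $\bar G_\rho=\mathbb E\,G(h_z+g_\rho)$ and $\bar Q_\rho=\mathbb E\,Q_\rho(h_z+g_\rho)$. Note that $\bar G_0=\nabla S(z)$.

**Proposition 2.5** *For $0\le r<r'\le1$,*
$$\bar G_r-\bar G_{r'}=\int_r^{r'}\bar Q_\rho\,m(\rho)\frac{d\rho}\rho\qquad\text{in }L^2(D)^d. \tag{2.9}$$

*Proof:* The $\rho$-derivative of the covariance of $g_\rho$ is
$$-\frac{m(\rho)}\rho\int e_{\xi/\rho}(x)\,e_{-\xi/\rho}(x')\,\gamma_d(d\xi).$$
Insert this in (2.8) with $\Psi(w)=G(h_z+w)$, integrate over $\rho$, and let $N\to\infty$ by dominated convergence. By (2.6) and the symmetry $\xi\mapsto-\xi$,
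$$\frac12\int\mathrm D^2G(w)[e_{\xi/\rho},e_{-\xi/\rho}]\,\gamma_d(d\xi)=Q_\rho(w).\qquad\square$$

## 3 Interior regularity

### 3.1 Smoothness of the coefficients

**Theorem 3.1** *For every $\nu\in\mathcal F$ we have $u_\nu\in C^\infty(D)$. Moreover,*
$$|\nabla^n\partial_z^\mu S(z)|\le C_{n,\mu}\,\delta^{-n-d}\quad\text{in }D,\qquad n\ge1,\ \mu\in\mathbb N_0^J. \tag{3.1}$$

*Proof:* Fix $\chi\in C_c^\infty(B(0,3/4))$ with $\chi=1$ on $B(0,1/2)$. For $x_1\in D$, $r=\delta(x_1)$ and a unit vector $b$, let
$$\Phi_t(x)=x+t\,r\chi\big((x-x_1)/r\big)\,b.$$
This is a diffeomorphism of $\bar D$ for $|t|\le t_0$, where $t_0$ depends only on $\chi$. All constants in this proof are independent of $x_1$ and $b$.

Put $M_t=\det(\nabla\Phi_t)(\nabla\Phi_t)^{-1}(\nabla\Phi_t)^{-\top}$, and let $\Psi(t,z,w)\in V$ solve
$$-\nabla\cdot\big(e^{h_z\circ\Phi_t+w}M_t\nabla\Psi\big)=(f\circ\Phi_t)\det\nabla\Phi_t.$$
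A change of variables gives
$$S(z)\circ\Phi_t=\mathbb E\,\Psi(t,z,g\circ\Phi_t). \tag{3.2}$$
By Assumption 2.1, all $t$-derivatives of $M_t$, of $h_z\circ\Phi_t$ and of the source term are bounded in $L^\infty(D)$. Hence $\Psi$ is smooth, and each of its derivatives is bounded by $Ce^{C\|w\|_\infty}$.

For a kernel $L(x,x')$, let $\|L\|_\otimes$ be the infimum of the total variation of $\lambda$ over all representations
$$L(x,x')=\int\phi_\sigma(x)\phi'_\sigma(x')\,\lambda(d\sigma)$$
with continuous complex functions $\phi_\sigma,\phi_\sigma'$ bounded by $1$. This norm is submultiplicative, and it is invariant under composition with $\Phi_t$ in both variables. We claim that the covariance $K^t(x,x')=K(\Phi_tx-\Phi_tx')$ of $g\circ\Phi_t$ satisfies
$$\|\partial_t^nK^t\|_\otimes\le C_n,\qquad n\ge1. \tag{3.3}$$

Write $p=\Phi_tx$ and $p'=\Phi_tx'$. Let $Y(p)=r\chi_t((p-x_1)/r)$, where $\chi_t=\chi\circ(\mathrm{id}+t\chi b)^{-1}$. The kernel $\partial_t^nK^t$ vanishes on the diagonal, and elsewhere
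$$\partial_t^nK^t=\big(Y(p)-Y(p')\big)^n\,\partial_b^nK(p-p').$$
Here
$$Y(p)-Y(p')=\sum_i(p_i-p'_i)\int_0^1\partial_iY\big(sp+(1-s)p'\big)\,ds.$$
The $L^1$ norm of the Fourier transform of $\partial_iY$ equals that of the Fourier transform of $\partial_i\chi_t$, which is bounded. By Fourier inversion, the integrals over $s$ therefore have bounded norm $\|\cdot\|_\otimes$.

The remaining factors are $(p-p')^\iota\partial_b^nK(p-p')$ with $|\iota|=n$. By (2.4) they extend continuously by zero to the diagonal. Up to a constant, they are Fourier integrals in $p-p'$ of the integrable functions $\partial^\iota\big((b\cdot\xi)^n\hat K\big)$. This proves (3.3).

Now iterate (2.8). Any derivative $\partial_t^n\partial_z^\mu$ of $\mathbb E\,\Psi(t,z,\Pi_N(g\circ\Phi_t))$ is a finite linear combination of expectations. In each of them, a derivative $\partial_t^{n_0}\partial_z^\mu\mathrm D^{2j}\Psi$ is contracted with $j$ kernels $(\Pi_N\otimes\Pi_N)\partial_t^{n_i}K^t$. Since $\|\Pi_N\|\le1$, such a term is bounded by
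$$C\,\mathbb E\,e^{C\|g\|_\infty}\prod_{i=1}^j\|\partial_t^{n_i}K^t\|_\otimes\le C',$$
uniformly in $N$. As $N\to\infty$, these functions of $(t,z)$ converge pointwise to (3.2). The limit is therefore smooth with values in $V$, and it obeys the same bounds.

On $B(x_1,r/2)$, the map $\Phi_t$ is the translation by $trb$. Hence
$$r^n\|\partial_b^n\nabla\partial_z^\mu S(z)\|_{L^2(B(x_1,r/2))}\le C_{n,\mu},\qquad n\ge0.$$
Since $b$ is arbitrary, Sobolev's inequality on this ball gives (3.1). The assertion on $u_\nu$ follows from (2.7). □

**Remark 3.2** Replacing $\Psi$ by $\Psi^2\in L^1(D)$ in this proof shows that the variance of $u(x)$ is also a smooth function of $x\in D$.

### 3.2 Failure of summability

Theorem 3.1 cannot be obtained from mean square regularity of $u$, because the first chaos is already rough.

**Proposition 3.3** *On every ball $B\subset D$ on which $u_0=\mathbb Eu$ is not constant,*
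$$\sum_{|\nu|=1}\|u_\nu\|^2_{H^{1+\alpha}(B)}=\infty.$$
*In particular $\mathbb E\|u\|^2_{H^{1+\alpha}(B)}=\infty$. If $f\not\equiv0$, such balls exist and $\sum_\nu\|u_\nu\|_W^2=\infty$.*

*Proof:* Let $L\phi=\mathbb E\,\mathrm DG(\psi_0+g)[\phi]$. By (2.7), the gradients of the first order coefficients are the $L\psi_j$. Choose a real $\chi\in C_c^\infty(B)$ with $b=\int\chi\nabla u_0\ne0$, and write $\hat\xi=\xi/|\xi|$.

For fixed $w$, the field $Y_\xi=\mathrm DG(w)[e_\xi]+e_\xi G(w)$ is bounded in $L^2$ by $Ce^{C\|w\|_\infty}$ and satisfies $\nabla\cdot(e^wY_\xi)=0$. Testing with $|\xi|^{-1}e_{-\xi}\zeta$, where $\zeta\in C_c^\infty(B)$, gives
$$\int e^w\zeta\,e_{-\xi}\,\hat\xi\cdot Y_\xi\to0\qquad(|\xi|\to\infty).$$
By density this also holds for $\zeta=\chi e^{-w}$. Dominated convergence then yields
$$\int\chi\,e_{-\xi}\,\hat\xi\cdot Le_\xi=-\hat\xi\cdot b+o(1).$$
Interpolation between $L^2$ and $H^1$ shows that $|\int\chi e_{-\xi}F|\le C|\xi|^{-\alpha}\|F\|_{H^\alpha(B)}$. Hence $\|Le_\xi\|_{H^\alpha(B)}\ge c|\xi|^\alpha$ for large $\xi$ in a cone around $b$.

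Every real continuous functional $\ell$ on $C(\bar D)$ satisfies
$$\sum_{j\ge1}\ell(\psi_j)^2=\mathbb E\,\ell(g)^2=\int|\ell(e_\xi)|^2\hat K(\xi)\,d\xi.$$
Apply this to the coefficients of $L\phi$ in the Neumann eigenbasis of $B$, and sum with the weights that define $H^\alpha(B)$. We obtain
$$\sum_{j\ge1}\|L\psi_j\|^2_{H^\alpha(B)}\ge c\int\|Le_\xi\|^2_{H^\alpha(B)}\hat K(\xi)\,d\xi=\infty.$$
The remaining assertions follow from Bessel's inequality, the embedding $W\subset H^2_{\rm loc}(D)$ and the identity $\int fu_0=\mathbb E\int a|\nabla u|^2$. □

## 4 Regularity in $W$ on Lipschitz domains

We write $|F|_s=\|\delta^{-s}F\|_{L^2(D)}$ and use two facts about bounded Lipschitz domains.

- For $1/2<t<3/2$, Hardy's inequality $|v|_t\le C\|v\|_{H^t}$ holds on $H_0^t(D)$ [12, Theorem 1.4.4.4].
- For $0\le s<1/2$, the Laplacian is an isomorphism from $H_0^{1-s}(D)$ onto $H^{-1-s}(D)$ [14].

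**Lemma 4.1** *For $0\le s<1/2$ we have $|P_wF|_s\le C(w)|F|_s$.*

*Proof:* We first show that if $v\in V$ and $\Delta v=\nabla\cdot F_1+f_1$, then
$$|\nabla v|_s\le C\big(|F_1|_s+|f_1|_{s-1}\big). \tag{4.1}$$
For $\phi\in C_c(D)$, let $\zeta\in V$ solve $\Delta\zeta=\delta^{-1-s}\phi$. The two facts above give $|\zeta|_{1-s}\le C\|\phi\|_{L^2}$. Testing with $\delta^{2s}\zeta$ then gives $|\nabla\zeta|_{-s}\le C\|\phi\|_{L^2}$. Since
$$\int v\,\delta^{-1-s}\phi=-\int F_1\cdot\nabla\zeta+\int f_1\zeta,$$
the norm $|v|_{1+s}$ is bounded by the right side of (4.1). Testing the equation for $v$ with $(\delta+\epsilon)^{-2s}v$ and letting $\epsilon\to0$ proves (4.1).

Now let $\nabla v=P_wF$. A Whitney partition of unity provides $\tilde w\in C^1(D)$ with
$$|w-\tilde w|+\delta|\nabla\tilde w|\le C\|w\|_*\,\delta^{\alpha/2}.$$
The equation for $v$ can be rewritten as
$$\Delta v=\nabla\cdot\big[F+(1-e^{w-\tilde w})(\nabla v-F)\big]-e^{w-\tilde w}\,\nabla\tilde w\cdot(\nabla v-F).$$
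Thus (4.1) gives $|\nabla v|_s\le C(w)\big(|F|_s+|\nabla v|_{s-\alpha/2}\big)$. Finitely many applications reduce the claim to the unweighted bound for $P_w$. □

**Theorem 4.2** *If $\alpha>1/4$, then $u_\nu\in W$ for every $\nu\in\mathcal F$.*

*Proof:* Choose $s<1/2$ and $\lambda<\min(1,2\alpha)$ with $2\epsilon:=s+\lambda-1>0$. For $0<\rho\le1$ consider the norm $|F|_s+\rho|\nabla\cdot F|_s$.

In this norm, multiplication by $e_{\xi/\rho}$ is bounded by $1+|\xi|$. By Lemma 4.1 and (2.5), $P_w$ is bounded by $C(w)(1+\rho\|\nabla w\|_\infty)$. The norm of $e^{-w}F_0$ obeys the same bound, because $\delta^{-2s}$ is integrable. Lemma 2.4 therefore gives
$$|\bar Q_\rho|_s+\rho|\nabla\cdot\bar Q_\rho|_s\le C,\qquad|\nabla\cdot\bar G_1|_s\le C.$$
By (2.9),
$$|\nabla S-\bar G_r|_s\le Cr^\lambda,\qquad|\nabla\cdot\bar G_r|_s\le Cr^{\lambda-1},\qquad0<r\le1. \tag{4.2}$$

For small $r$, let $D_r=\{x\in D:r/2<\delta(x)\le r\}$. Let $\eta$ be a mollifier of radius $r^{1+\epsilon}$ whose moments of orders $1,\dots,n-1$ vanish. If $n$ is large, (3.1) shows that on $D_r$
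$$|\Delta S-\eta*\Delta S|\le Cr^{n\epsilon-2-d}\le Cr.$$
On the other hand,
$$\eta*\Delta S=\eta*(\nabla\cdot\bar G_r)+\nabla\cdot\big(\eta*(\nabla S-\bar G_r)\big).$$
By (4.2), the $L^2(D_r)$ norm of the right side is at most $Cr^{s+\lambda-1-\epsilon}=Cr^\epsilon$.

Hence $\|\Delta S(z)\|_{L^2(D_r)}\le Cr^\epsilon$. By (3.1), Lemma 2.3 applies in the variable $z$, and with (2.7) it gives $\|\Delta u_\nu\|_{L^2(D_r)}\le Cr^{\epsilon/2}$. Summing over dyadic $r$ and using Theorem 3.1 in the interior completes the proof. □

## 5 The boundary singularity

In this section $\partial D$ is of class $C^\infty$. Near $\partial D$ we write $\mathbf n=\nabla\delta$ for the inward normal, and $\bar x$ for the boundary point nearest to $x$.

### 5.1 Hölder estimates

Bounds of the following type were used for lognormal problems in [7].

**Lemma 5.1** *For $0<\beta\le\alpha/2$ we have $\|P_wF\|_{C^\beta(\bar D)}\le C(w)\|F\|_{C^\beta(\bar D)}$.*

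*Proof:* Cover $\bar D$ by balls $B(x_0,\ell)$ with $\ell=c(1+\|w\|_*)^{-2/\alpha}$. After rescaling to unit size, the coefficient $e^{w-w(x_0)}$ has ellipticity constants and Hölder norm bounded independently of $w$. The interior and boundary $C^{1,\beta}$ estimates and local boundedness [11, Chapter 8] give, for $\nabla v=P_wF$,
$$\|\nabla v\|_{C^\beta}\le C\ell^{-d/2-2}\big(\|v\|_{L^2}+\|F\|_{C^\beta}\big).$$
The $L^2$ bound for $P_w$ finishes the proof. □

In particular $\|G(w)\|_*\le C(w)$, and so $\nabla u_\nu\in C^{\alpha/2}(\bar D)$. Since $U(w)$ vanishes on $\partial D$, near the boundary we also have
$$|G(w)-(G(w)\cdot\mathbf n)\mathbf n|\le C(w)\,\delta^{\alpha/2}. \tag{5.1}$$

**Lemma 5.2** *For every $\epsilon>0$ and $0<\rho\le1$ we have $\|\bar G_\rho\|_{C^2(\bar D)}\le C_\epsilon\,\rho^{2\alpha-2-\epsilon}$.*

*Proof:* Take $0<\beta\le\min(\alpha,\epsilon)/2$ such that $\psi_0,\dots,\psi_J\in C^{2,\beta}(\bar D)$. The norm
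$$N_\rho(F)=\sum_{j=0}^2\rho^j\|F\|_{C^{j,\beta}(\bar D)}$$
is submultiplicative up to a constant. Moreover $N_\rho(e_{\xi/\rho})\le C(1+|\xi|)^3\rho^{-\beta}$.

By (2.5) and the Schauder estimates for the Laplacian,
$$\|P_wF\|_{C^{j,\beta}}\le C\big(\|F\|_{C^{j,\beta}}+\|\nabla w\cdot(F-P_wF)\|_{C^{j-1,\beta}}\big),\qquad j=1,2.$$
Together with Lemma 5.1, this yields $N_\rho(P_wF)\le C(w)(1+N_\rho(w))^2N_\rho(F)$. Also $N_\rho(e^{-w}F_0)\le C(w)(1+N_\rho(w))^2$.

By Lemma 2.4, all moments of $N_\rho(h_z+g_\rho)$ are bounded uniformly in $\rho$. Hence $N_\rho(\bar Q_\rho)\le C\rho^{-2\beta}$ and $\|\bar G_1\|_{C^2}\le C$. Now apply (2.9) on the interval $(\rho,1)$. □

### 5.2 The boundary layer at a single scale

Write $x=(x',x_d)$ and $\mathbf e=(0,\dots,0,1)$. Let $\mathcal N$ be the fundamental solution of $\Delta$, and for $x\neq0$ put
$$\mathcal K(x)=\partial_d^2\mathcal N(x)=\frac{|x|^2-d\,x_d^2}{|\mathbb S^{d-1}|\,|x|^{d+2}}.$$
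The profile of the boundary layer will be
$$\Theta(t)=\int_{x_d>t}\mathcal K(x)\big[k(x-2t\mathbf e)-k(x)\big]\,dx,\qquad t>0. \tag{5.2}$$

**Lemma 5.3** *The function $\Theta$ is smooth on $[0,\infty)$, with $\Theta(0)=0$ and $|\Theta^{(j)}(t)|\le C_j(1+t)^{-d-j}$ for $j\ge0$. With $A$ as in (2.3),*
$$m_0\int_0^\infty\Theta''(t)\,t^{1-2\alpha}\,dt=\Lambda:=A\,\frac{4\alpha^2(d-1)\,\Gamma(\frac d2)\,\Gamma(\frac32-\alpha)}{\sqrt\pi\,(d+2\alpha)\,\Gamma(\frac d2+1-\alpha)}>0. \tag{5.3}$$

*Proof:* For $x_d>0$, the Fourier transform of $\mathcal K$ in $x'$ is $-\frac12|\xi'|e^{-|\xi'|x_d}$. Therefore
$$\Theta(t)=-\frac12\int_{\mathbb R^{d-1}}\int_0^\infty|\xi'|e^{-|\xi'|(t+s)}\big(e^{-(s-t)^2/2}-e^{-(s+t)^2/2}\big)\,ds\,\gamma_{d-1}(d\xi').$$
This is smooth for $t\ge0$ and vanishes at $0$. The bounds for $t\ge1$ follow by differentiating
$$\Theta(t)=\int_{x_d>-t}\mathcal K(x+2t\mathbf e)k(x)\,dx-\int_{x_d>t}\mathcal K(x)k(x)\,dx.$$

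Both sides of (5.3) are analytic in $\alpha\in(0,1)$, so we may assume $\alpha<1/2$. Integrate by parts twice, substitute $x\to tx$ in (5.2), and use
$$m_0\int_0^\infty\big(1-k(tx)\big)t^{-1-2\alpha}\,dt=A|x|^{2\alpha}.$$
The left side of (5.3) becomes $2\alpha(1-2\alpha)AI$, where
$$I=\int_{x_d>1}\mathcal K(x)\big(|x-2\mathbf e|^{2\alpha}-|x|^{2\alpha}\big)\,dx$$
converges absolutely.

The bracket in $I$ is the Laplacian of
$$\frac{|x-2\mathbf e|^{2\alpha+2}-|x|^{2\alpha+2}}{(2\alpha+2)(d+2\alpha)},$$
which vanishes on $\{x_d=1\}$. The kernel $\mathcal K$ is harmonic in $\{x_d>1\}$, and the boundary terms at infinity vanish because $\alpha<1/2$. Green's formula gives
$$I=\frac2{d+2\alpha}\int_{\mathbb R^{d-1}}\mathcal K(x',1)(1+|x'|^2)^\alpha\,dx'=\frac{\alpha(d-1)\,\Gamma(\frac d2)\,\Gamma(\frac12-\alpha)}{\sqrt\pi\,(d+2\alpha)\,\Gamma(\frac d2+1-\alpha)}.$$
In the last step we used $\int_{\mathbb R^{d-1}}(1+|x'|^2)^{-p}dx'=\pi^{(d-1)/2}\Gamma(p-\frac{d-1}2)/\Gamma(p)$. This proves (5.3). □

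**Proposition 5.4** *There is $\theta=\theta(d,\alpha)\in(0,\alpha/2]$ such that for $0<\rho\le1$*
$$\Big\|Q_\rho(w)-\Big(\frac1d-\frac12+\Theta(\delta/\rho)\Big)G(w)\Big\|_\infty\le C(w)\,\rho^\theta. \tag{5.4}$$

The constant $\frac1d-\frac12$ is, up to sign, the classical exponent in the effective permeability of a lognormal medium [15]. The boundary singularity comes from the term $\Theta$.

*Proof:* We may assume that $\rho$ is small. Put $R=\rho^{2/3}$ and $G=G(w)$. Call a field $F$ *negligible* if
$$\|F\|_\infty\le C(w)\rho^{\theta}\quad\text{and}\quad\|F\|_*\le C(w)\rho^{-L}$$
for some $\theta>0$ and $L$ depending only on $d$ and $\alpha$. By interpolation, a negligible field is $O(C(w)\rho^{\theta/2})$ in $C^\beta$ for some small $\beta$. Lemma 5.1 thus shows that $P_w$ maps negligible fields to negligible fields. For all fields below, the second bound is immediate from their definition and Lemma 5.1, so we check only the first.

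The projection $P_w$ fixes $\nabla V$, and it annihilates $e^{-w}Y$ whenever $\nabla\cdot Y=0$. Hence, for $x_1\in D$, $v\in V$ and $\nabla\cdot Y=0$,
$$F-\nabla v-e^{w(x_1)-w}Y\ \text{ negligible}\quad\Longrightarrow\quad P_wF-\nabla v\ \text{ negligible}. \tag{5.5}$$

*Step 1: $T_{\rho,w}G-(\frac1d+\Theta(\delta/\rho))G$ is negligible.* The integral defining $T_{\rho,w}G$ converges in $C^{\alpha/2}$. Therefore
$$(T_{\rho,w}G)(x_1)=(P_wF)(x_1),\qquad F(x)=k\big((x-x_1)/\rho\big)G(x).$$
The estimates that follow are uniform in $x_1$.

Suppose first that $\delta(x_1)<R$. Choose coordinates in which $\bar x_1=0$ and $x_1=\rho t\mathbf e$. Locally, $D=\{x_d>\varphi(x')\}$ with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Put
$$\phi_t(x)=k(x',|x_d|-t),\qquad p_t=\partial_d\mathcal N*\phi_t.$$
The function $\phi_t$ is Lipschitz, and it decays like a Gaussian away from $\pm t\mathbf e$, as does its gradient. The standard estimates for Newtonian potentials give, uniformly in $t$,
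$$\|\nabla p_t\|_{C^{1/2}(\mathbb R^d)}\le C,\qquad|x|^{-1}|p_t(x)|+|\nabla p_t(x)|\le C|x|^{-d}\quad(|x|\ge2t+1). \tag{5.6}$$

The function $p_t$ is odd in $x_d$ and radial in $x'$. By symmetry, $\nabla^2(\mathcal N*k)(0)=\frac1d\mathrm{Id}$. Subtracting $k(\cdot-t\mathbf e)$ from $\phi_t$ and using (5.2), we find
$$\nabla p_t(t\mathbf e)=\Big(\frac1d+\Theta(t)\Big)\mathbf e.$$

Let $b=G(x_1)\cdot\mathbf e$. Let $\chi$ be a cutoff at scale $R$ which is supported in $B(0,4R)$ and equals $1$ on $B(0,3R)$. Define
$$v(x)=b\rho\,\chi(x)\,p_t\Big(\frac{x-\varphi(x')\mathbf e}\rho\Big),\qquad Y(x)=b\,(\phi_t\mathbf e-\nabla p_t)(x/\rho).$$
Then $v\in V$ and $\nabla\cdot Y=0$. On $D\cap B(0,4R)$ we have $|\varphi|\le CR^2$ and $x_d\ge-CR^2$. Together with (5.1) and (5.6), this gives on $D$
$$\begin{aligned}
|F-b\,\phi_t(\cdot/\rho)\mathbf e|&\le C(w)\big(R^{\alpha/2}+R^2/\rho\big),\\
|\nabla v-b\,(\nabla p_t)(\cdot/\rho)|&\le C(w)\big((R^2/\rho)^{1/2}+R+(\rho/R)^d\big),\\
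|(1-e^{w(x_1)-w})Y|&\le C(w)\big(R^{\alpha/2}+(\rho/R)^d\big).
\end{aligned}$$
Since $R^2/\rho=\rho/R=\rho^{1/3}$, the hypothesis of (5.5) holds. As $\nabla v(x_1)=(\frac1d+\Theta(t))b\,\mathbf e$, the estimate (5.1) gives the claim at $x_1$.

Suppose next that $\delta(x_1)\ge R$, and place the origin at $x_1$. Let $\chi$ be a cutoff at scale $R$ which is supported in $B(0,R)$ and equals $1$ on $B(0,R/2)$. Put
$$p=G(x_1)\cdot\nabla\mathcal N*k,\qquad v=\rho\chi\,p(\cdot/\rho),\qquad Y=\big(kG(x_1)-\nabla p\big)(\cdot/\rho).$$
The corresponding three errors are bounded by $C(w)(R^{\alpha/2}+(\rho/R)^d)$, so (5.5) applies again. Here $\nabla v(x_1)=G(x_1)/d$ and $\Theta(\delta(x_1)/\rho)=O((\rho/R)^d)$. This completes Step 1.

*Step 2: $P_w(\Theta(\delta/\rho)G)-\Theta(\delta/\rho)G$ is negligible.* The function $\Xi(t)=\int_0^t\Theta$ is bounded, since $d\ge2$. Let $G^R$ be the mollification at scale $R$ of a Hölder extension of $G$. Let $\chi_0$ be a fixed cutoff which equals $1$ near $\partial D$ and is supported where $\delta$ is smooth. Put
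$$\lambda=\chi_0\,G^R\cdot\mathbf n,\qquad v=\rho\,\Xi(\delta/\rho)\,\lambda\in V.$$
Then
$$\nabla v-\Theta(\delta/\rho)G=\Theta(\delta/\rho)(\lambda\mathbf n-G)+\rho\,\Xi(\delta/\rho)\nabla\lambda.$$
By (5.1), $|\lambda\mathbf n-G|\le C(w)(R^{\alpha/2}+\delta^{\alpha/2})$, and $|\nabla\lambda|\le C(w)/R$. By the decay of $\Theta$, the right side is negligible. Now apply (5.5) with $Y=0$.

Since $P_wG=G$, the two steps prove (5.4). □

### 5.3 Sharp regularity

With $\Lambda$ from (5.3), define
$$\omega(t)=\frac{\Lambda\,t^{1+2\alpha}}{2\alpha(4\alpha^2-1)}\quad(\alpha\ne\tfrac12),\qquad\omega(t)=\frac\Lambda2\,t^2\log t\quad(\alpha=\tfrac12).$$
In both cases $\omega'''(t)=\Lambda t^{2\alpha-2}$.

**Theorem 5.5** *Let $\partial D$ be smooth. There is $\epsilon=\epsilon(d,\alpha)>0$ such that for all $\nu\in\mathcal F$ and $n\ge3$, as $\delta(x)\to0$,*
$$\nabla^nu_\nu(x)=\partial_{\mathbf n}u_\nu(\bar x)\;\omega^{(n)}(\delta(x))\;\mathbf n^{\otimes n}+O\big(\delta(x)^{1+2\alpha-n+\epsilon}\big). \tag{5.7}$$

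*Proof:* Below, $\epsilon>0$ depends only on $d$ and $\alpha$ and may decrease finitely many times.

Lemmas 2.4 and 5.1 give $\|\bar G_\rho\|_*\le C$. Taking expectations in (5.4) shows that $\|\bar Q_\rho\|_\infty\le C$. By (2.9) we then have $\|\bar G_\rho-\nabla S\|_\infty\le C\rho^{2\alpha}$. Consequently, uniformly on $D$,
$$\bar Q_\rho=\Big(\frac1d-\frac12+\Theta(\delta/\rho)\Big)\nabla S+O(\rho^\theta). \tag{5.8}$$

Fix $\eta\in(0,1/2)$ with $(1-\eta)(2\alpha+\theta)>2\alpha$. For $x_1$ near $\partial D$, put $r=\delta(x_1)$, $B=B(x_1,r/2)$ and $\rho_1=r^{1-\eta}$, and let
$$\vartheta(t)=\int_0^{\rho_1}\Big(\frac1d-\frac12+\Theta(t/\rho)\Big)m(\rho)\frac{d\rho}\rho.$$
By Lemma 5.3, $|t^j\vartheta^{(j)}(t)|\le C_j\rho_1^{2\alpha}$ for all $j\ge0$. From (2.9), (5.8) and the Hölder continuity of $\nabla S$ we obtain
$$\nabla S(x)=\bar G_{\rho_1}(x)+\vartheta(\delta(x))\,\nabla S(x_1)+O(\rho_1^{2\alpha+\theta}),\qquad x\in B.$$

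Apply Lemma 5.2 with the exponent loss $\eta(1-\alpha)$. It shows that on $B$ the field $\bar G_{\rho_1}$ differs from an affine field $\ell$ by $O(r^{2\alpha+\eta(1-\alpha)})$. Hence
$$\nabla S-(\vartheta\circ\delta)\,\nabla S(x_1)-\ell=O(r^{2\alpha+\epsilon})\qquad\text{on }B.$$
After rescaling $B$ to unit size, all derivatives of order at least two of the left side are $O(r^{-1-d})$, by (3.1). Lemma 2.3 therefore allows us to differentiate twice:
$$\nabla^3S(x_1)=\big(\vartheta''(r)\,\mathbf n\otimes\mathbf n+\vartheta'(r)\nabla^2\delta\big)\otimes\nabla S(x_1)+O(r^{2\alpha-2+\epsilon}).$$

The term with $\vartheta'(r)=O(r^{-1}\rho_1^{2\alpha})$ can be absorbed in the remainder. Substituting $t=r/\rho$ and using Lemma 5.3, we get
$$\vartheta''(r)=m_0r^{2\alpha-2}\int_{r^\eta}^\infty\Theta''(t)\,t^{1-2\alpha}\big(1+O(\rho_1^2)\big)\,dt=r^{2\alpha-2}\big(\Lambda+O(r^\epsilon)\big).$$
We have shown that
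$$\nabla^3S(z)-\omega'''(\delta)\,\mathbf n\otimes\mathbf n\otimes\nabla S(z)=O(\delta^{2\alpha-2+\epsilon}).$$

By (3.1), all $z$-derivatives of the left side are $O(\delta^{-3-d})$. Lemma 2.3 and (2.7) give the same estimate with $u_\nu$ in place of $S(z)$. Since $\nabla u_\nu(x)=\partial_{\mathbf n}u_\nu(\bar x)\mathbf n+O(\delta^{\alpha/2})$, this proves (5.7) for $n=3$.

Finally, on $B$ the function
$$\nabla^3u_\nu-\partial_{\mathbf n}u_\nu(\bar x_1)\,(\omega'''\circ\delta)\,\mathbf n(x_1)^{\otimes3}$$
is $O(r^{2\alpha-2+\epsilon})$. Rescaling $B$ and applying (3.1) and Lemma 2.3 once more gives (5.7) for all $n\ge4$. □

**Corollary 5.6** *Let $\partial D$ be smooth and $\nu\in\mathcal F$.*

*(i) We have $u_\nu\in H^s(D)$ for all $s<3/2+2\alpha$.*

*(ii) We have $u_\nu\in H^{3/2+2\alpha}(D)$ if and only if $\partial_{\mathbf n}u_\nu\equiv0$ on $\partial D$.*

*(iii) If $f\ge0$ and $f\not\equiv0$, then $\mathbb Eu\notin H^{3/2+2\alpha}(D)$. In this case all Wiener–Itô coefficients belong to $W$ if and only if $\alpha>1/4$.*

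*Proof:* Suppose that $v\in L^2(D)\cap C^\infty(D)$ satisfies $|\nabla^nv|\le C_n\delta^{\lambda-n}$ for $n\ge4$, where $0<\lambda<7/2$. On a boundary patch of $D$, choose an inward vector $b$ with $\delta(x+tb)\ge c(\delta(x)+t)$ for small $t>0$. On that patch, $\|\nabla^nv(\cdot+tb)\|_{L^2}\le Ct^{\lambda+1/2-n}$ for $n\ge4$. Taylor's formula reads
$$v=\sum_{j=0}^3\frac{(-t)^j}{j!}\partial_b^jv(\cdot+tb)+\frac16\int_0^t\tau^3\,\partial_b^4v(\cdot+\tau b)\,d\tau.$$
The integral is $O(t^{\lambda+1/2})$ in $L^2$, and the sum is $O(t^{\lambda+1/2-4})$ in $H^4$. Real interpolation gives $v\in H^s$ for $s<\lambda+1/2$.

By (5.7) this applies to $u_\nu$ with $\lambda=1+2\alpha$, and with a slightly larger $\lambda$ if $\partial_{\mathbf n}u_\nu\equiv0$. This proves (i) and one direction of (ii).

Conversely, let $|\partial_{\mathbf n}u_\nu|\ge c>0$ on an open part of $\partial D$. For each large $l$, place at least $c2^{l(d-1)}$ disjoint balls $B(x_i,r_i)$ above this part, with $\delta(x_i)=8r_i=2^{-l}$. Fix a nonnegative, nonzero $\chi\in C_c^\infty(B(0,1))$, and set
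$$\ell_i(v)=r_i^{-d/2}\int\chi\Big(\frac{x-x_i}{r_i}\Big)\,\partial^4_{\mathbf n(x_i)}v\,dx.$$
The inequality
$$\sum_ir_i^{8-2s}|\ell_i(v)|^2\le C\|v\|^2_{H^s(D)}$$
holds for $s=0$ and $s=4$, and hence for all intermediate $s$. By (5.7) with $n=4$, we have $|\ell_i(u_\nu)|\ge c\,r_i^{d/2+2\alpha-3}$. For $s=3/2+2\alpha$, every level $l$ therefore contributes at least a fixed positive amount to the sum. This proves (ii).

If $f\ge0$ and $f\not\equiv0$, every realization satisfies $u\ge0$, and hence $\partial_{\mathbf n}u\ge0$. Moreover $\int_{\partial D}a\,\partial_{\mathbf n}u=\int_Df>0$. Thus $\partial_{\mathbf n}\mathbb Eu\not\equiv0$. Since $W=V\cap H^2(D)$ on a smooth domain, (iii) follows from (i) and (ii). □

## 6 Concluding Remarks

The profile $\omega$ is the same for all $\nu$, all sources and all smooth domains. It is exactly linear in the variance of $g$, and the whole nonlinear dependence in the leading term of (5.7) is carried by $\partial_{\mathbf n}u_\nu$. For example, if $d=2$ and $K(x)=\sigma^2e^{-\kappa|x|}$, then
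$$\omega(t)=\frac{\sigma^2\kappa}{3\pi}\,t^2\log t.$$
In this case every coefficient lies in $H^s(D)$ for $s<5/2$, whereas $\mathbb E\|u\|^2_{H^{3/2}(D)}=\infty$ for $f\not\equiv0$.

For $\alpha>1/4$, Theorem 4.2 makes the approximation property [13, Assumption 5.5] available for each coefficient. On a convex polyhedron, for instance, piecewise linear elements of meshwidth $h$ approximate any fixed truncation of the Wiener–Itô series with error $O(h)$ in the mean square $V$-norm. This concerns best approximation, and the constant depends on the truncation. Proposition 3.3 shows that the summability hypothesis behind the fully discrete rate of [13, Theorem 5.6] fails for these fields.

We have treated only $a_*=0$, Dirichlet conditions and coefficients with respect to the standard Gaussian measure. We have not determined the singularities of the $u_\nu$ at edges and corners.
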